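\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}

\title{\LARGE \bf Technical Report: A Short Proof of the Reactive Wall Following Theorem for Separated Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

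\begin{document}
\maketitle

\begin{abstract}
This report gives a short proof of the wall following theorem of Vasilopoulos, Vega-Brown, Arslan, Roy and Koditschek. The theorem concerns a fully actuated disk-shaped robot, with a LIDAR of sufficient range, that starts close to one of several well separated convex obstacles in the plane. We show that the robot's distance from that obstacle obeys a scalar linear differential equation. Its solution yields existence for all future time, collision avoidance, the distance bounds and the fact that the robot never changes obstacle. As in the original proof, the lower distance bound is maintained provided it holds initially. Convexity enters through one elementary inequality, and the obstacles need not be smooth.
\end{abstract}

\section{INTRODUCTION}

In this report, we revisit the central guarantee behind the reactive planner of Vasilopoulos et al.\ \cite{source}. A robot of radius $r$ tracks a path that was computed without knowledge of the convex obstacles in its workspace. When its clearance from one of them falls to a tolerance $\epsilon$, it switches to a wall following law. Theorem~1 of \cite{source} states that this law carries the robot along that one obstacle, in a chosen direction, without stopping or colliding, at a distance between $r+\epsilon/2$ and $r+\epsilon$.

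\subsection{Motivation and Related Work}

The proof in \cite{source} has three stages. A lemma intersects the local free space of Arslan and Koditschek \cite{arslan} with an auxiliary disk and locates the commanded point in that intersection. A five-part proposition then obtains a flow from results on piecewise differentiable maps, and proves invariance by examining the vector field on the boundary of each set concerned. A second proposition shows by contradiction that the nearest obstacle never changes. A sequel \cite{sequel} extends the guarantees to a class of nonconvex obstacles, which we do not treat.

One step of the original argument takes the metric projection onto a convex set to be piecewise continuously differentiable. This can fail: Shapiro \cite{shapiro} constructed a planar convex set whose projection lacks even a directional derivative (see also Veerman \cite{veerman}). Only Lipschitz continuity is needed at that step, so the theorem is unaffected.

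On the other hand, vector fields made of a normal correction and a tangential drift are familiar in path following. Gon\c{c}alves et al.\ \cite{goncalves} and Kapitanyuk et al.\ \cite{kapitanyuk} analyze them for smooth curves by differentiating the tracking error, to which the drift contributes nothing. Rezende et al.\ \cite{rezende} use the Euclidean distance as that error, and Sawant et al.\ \cite{sawant} circle arbitrary convex obstacles by rotating the direction to the nearest point. We borrow the idea of differentiating the error from this literature. The normal and tangential form of the present law already appears in \cite[(16)]{source}. The regularity of the distance to a convex set is classical \cite{moreau,veerman}, and our proof of it adapts the usual argument that projections are nonexpansive.

\subsection{Contributions}

We replace all three stages by one inequality (Lemma~\ref{lem:distance}) and one linear equation, $\dot h=-kh$, for the offset $h$ from the distance $r+\epsilon/2$. The proof uses no local free space, tangent cone or piecewise differentiability, and no separate argument for each invariant set. The only result it cites is the basic existence and uniqueness theorem for differential equations. The hypotheses are those used in \cite{source}: separated convex obstacles, a positive gain, a LIDAR range above $r+\epsilon$, and a start in the free space within $r+\epsilon$ of an obstacle.

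Under the same hypotheses we also obtain the exact distance at every time, the explicit bound $\sqrt3/2$ on the rate of progress, and a lower bound on the number of turns around the obstacle. A separate argument shows that the flow is continuously differentiable in the initial condition as well as in time. The results of \cite{source} on mode switching and on differential drive robots are outside our scope.

\subsection{Organization of the paper}

Section~\ref{sec:problem} fixes the model and the control law. Section~\ref{sec:wall} contains the complete proof of the theorem. Section~\ref{sec:flow}, on which that proof does not depend, treats differentiability in the initial condition. Section~\ref{sec:conclusion} concludes.

\section{PROBLEM FORMULATION}
\label{sec:problem}

A disk of radius $r>0$ with center $\bx$ moves according to $\dot\bx=\bu(\bx)$ in a compact, possibly nonconvex workspace $\mathcal W\subset\mathbb R^2$. The obstacles $O_1,O_2,\ldots$ are nonempty convex subsets of $\mathcal W$. We take them to be closed, which changes no distance. The \emph{free space} $\mathcal F$ consists of the points of $\mathcal W$ at distance at least $r$ from every obstacle and from $\partial\mathcal W$.

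\begin{assumption}[Separation]\label{as:sep}
Each obstacle is at distance at least $\eta$ from every other obstacle and from $\partial\mathcal W$, and the tolerance $\epsilon>0$ satisfies $r+\epsilon<\eta/2$.
\end{assumption}

The choice of $\epsilon$ in \cite[(11)]{source} implies this inequality, since it also leaves room for a grasped object.

The LIDAR reading $\rho_\bx(\theta)$ is the distance from $\bx$, in the direction $\theta$, to the first point of an obstacle or of $\partial\mathcal W$, truncated at the range $R$. Let $\theta_m$ minimize $\rho_\bx$, let $\bJ$ be the counterclockwise rotation by $\pi/2$, and put
\[
\bn_w:=-(\cos\theta_m,\sin\theta_m),\qquad \bt_w:=\bJ\bn_w .
\]
Thus $\bt_w$ points counterclockwise around the sensed obstacle. A sign $a\in\{1,-1\}$ is fixed at the start of the phase. The rule that selects it plays no role here. With $b:=\epsilon\sqrt3/2$, the \emph{wall following law} \cite[(12), (14), (15)]{source} is
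\begin{equation}\label{eq:law}
\begin{aligned}
\bu(\bx)&:=-k(\bx-\bx_p),\\
\bx_p&:=\bx-(\rho_\bx(\theta_m)-r)\,\bn_w+\tfrac{\epsilon}{2}\,\bn_w+ab\,\bt_w .
\end{aligned}
\end{equation}
We record two conditions that are implicit in \cite{source}.

\begin{assumption}[Gain and range]\label{as:gain}
$k>0$ and $R>r+\epsilon$.
\end{assumption}

A wall following phase begins when the robot is in $\mathcal F$ and within $r+\epsilon$ of some obstacle $O$, and hence in the \emph{collar}
\[
\mathcal C:=\{\bx\in\mathbb R^2 \mid r\le d(\bx,O)\le r+\epsilon\}.
\]
As in the statement and proof in \cite{source}, the body being followed is one of the convex obstacles. It is not $\partial\mathcal W$, near whose corners the law can be discontinuous.

\section{REACTIVE WALL FOLLOWING}
\label{sec:wall}

\subsection{Distance to a convex obstacle}

Fix the obstacle $O$. For $\bx\notin O$, let $\Pi(\bx)$ be a point of $O$ nearest to $\bx$, and write
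\[
\rho(\bx):=d(\bx,O),\qquad \bn(\bx):=\frac{\bx-\Pi(\bx)}{\rho(\bx)} .
\]
For $\bz\in O$, the segment from $\Pi(\bx)$ to $\bz$ lies in $O$, so the distance to $\bx$ cannot decrease initially along it. This gives
\begin{equation}\label{eq:support}
\bn(\bx)\cdot(\bz-\Pi(\bx))\le0\qquad\text{for all }\bz\in O .
\end{equation}
In particular every other point of $O$ is strictly farther from $\bx$, so $\Pi(\bx)$ is unique.

\begin{lemma}\label{lem:distance}
On $\mathbb R^2\setminus O$, the field $\bn$ is locally Lipschitz and $\rho$ is differentiable with $\nabla\rho=\bn$.
\end{lemma}

\begin{proof}
For $\bx,\by\notin O$, define
\[
E(\bx,\by):=\rho(\by)-\rho(\bx)-\bn(\bx)\cdot(\by-\bx).
\]
Substituting $\bz=\by-\rho(\by)\bn(\by)$ and $\Pi(\bx)=\bx-\rho(\bx)\bn(\bx)$ in \eqref{eq:support} gives
\begin{equation}\label{eq:key}
\begin{aligned}
E(\bx,\by)&\ge\rho(\by)\bigl(1-\bn(\bx)\cdot\bn(\by)\bigr)\\
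&=\tfrac12\rho(\by)\,\|\bn(\by)-\bn(\bx)\|^2\ \ge\ 0 .
\end{aligned}
\end{equation}
Exchange $\bx$ and $\by$ and add. With $m:=\frac12(\rho(\bx)+\rho(\by))$,
\begin{align*}
m\|\bn(\by)-\bn(\bx)\|^2&\le E(\bx,\by)+E(\by,\bx)\\
&=(\bn(\by)-\bn(\bx))\cdot(\by-\bx).
\end{align*}
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:lip}
\|\bn(\by)-\bn(\bx)\|\le\|\by-\bx\|/m ,
\end{equation}
and then $0\le E(\bx,\by)\le\|\by-\bx\|^2/m$. These are the two claims.
\end{proof}

\subsection{The wall following theorem}

\begin{definition}[\cite{source}]
The \emph{rate of progress} is $\sigma:=\bu\cdot\bt_w/\|\bu\|$. The motion is counterclockwise where $\sigma>0$ and clockwise where $\sigma<0$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{source}}, with explicit bounds]\label{thm:main}
Let Assumptions~\ref{as:sep} and~\ref{as:gain} hold. From every $\bx^0\in\mathcal C$, the law \eqref{eq:law} generates a unique trajectory $\bx^t$. It is continuously differentiable, is defined for all $t\ge0$, and satisfies
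\begin{equation}\label{eq:exact}
\rho(\bx^t)=r+\tfrac\epsilon2+\bigl(\rho(\bx^0)-r-\tfrac\epsilon2\bigr)e^{-kt}.
\end{equation}
Moreover, for all $t\ge0$:
\begin{enumerate}[(i)]
\item The robot stays in the free space: $\bx^t\in\mathcal C\subset\mathcal F$.
\item It follows $O$ alone: $O$ is strictly nearer than every other obstacle and than $\partial\mathcal W$.
\item It never stops and moves in the direction selected by $a$: $\bu(\bx^t)\ne0$ and $a\,\sigma(\bx^t)\ge\sqrt3/2$.
\item Its distance from $O$ is at most $r+\epsilon$, and is at least $r+\epsilon/2$ if this holds at $t=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The compact set $\mathcal C$ lies in the open set
\[
U:=\{\bx\mid 0<\rho(\bx)<\min(R,\eta/2)\}.
\]
From $\bx\in U$, every other obstacle and $\partial\mathcal W$ are at distance at least $\eta-\rho(\bx)>\eta/2$. The disk of radius $\eta/2$ about $\bx$ therefore meets $O$ and misses $\partial\mathcal W$, so it lies in $\mathcal W$. It follows that $\mathcal C\subset\mathcal F$, and that the shortest LIDAR ray from $\bx\in U$ is the one ending at $\Pi(\bx)$. Hence on $U$ the law reads
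\begin{equation}\label{eq:field}
\bu=k(-h\,\bn+ab\,\bJ\bn),\qquad h:=\rho-r-\tfrac\epsilon2 ,
\end{equation}
and $\mathcal C=\{|h|\le\epsilon/2\}$.

By Lemma~\ref{lem:distance}, $\bu$ is locally Lipschitz on $U$. So there is a unique maximal solution in $U$ from $\bx^0$, it is continuously differentiable, and it exists for all $t\ge0$ if it remains in a compact subset of $U$ \cite[Theorems 3.1 and 3.3]{khalil}. Along this solution, again by Lemma~\ref{lem:distance},
\[
\dot h=\bn\cdot\bu=-kh .
\]
This is \eqref{eq:exact}. Thus $h$ keeps its sign and $|h|$ does not increase, so the solution remains in $\mathcal C$ and exists for all $t\ge0$. Any other solution from $\bx^0$ agrees with it while in $U$, and so cannot reach $\partial U$ either. This proves uniqueness, (i), (ii) and (iv).

Finally, on $\mathcal C$ we have $a\,\bu\cdot\bt_w=kb>0$ and $\|\bu\|=k\sqrt{h^2+b^2}\le k\epsilon$. Since $b/\epsilon=\sqrt3/2$, this proves (iii).
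\end{proof}

The proviso in (iv) is plainly necessary. It is also present in \cite{source}, where the lower bound is proved as the invariance of a band (Proposition~1(v) there). It holds whenever the robot enters the collar from outside. By \eqref{eq:exact}, a robot that starts nearer than $r+\epsilon/2$ recedes monotonically toward that distance.

Although the theorem does not require it, the same formula shows that the robot completes arbitrarily many turns.

\begin{corollary}\label{cor:turns}
In the setting of Theorem~\ref{thm:main}, let $\varphi(t)$ be a continuous polar angle of $\bx^t$ about a point $\bz\in O$, and let $D:=\operatorname{diam}O+r+\epsilon$. Then
\[
a\bigl(\varphi(t)-\varphi(0)\bigr)\ge\frac{kbr}{D^2}\,t-\frac{\epsilon}{2r}.
\]
\end{corollary}

\begin{proof}
Put $\bw:=\bx^t-\bz$. Then $r\le\|\bw\|\le D$, and $\bw\cdot\bn\ge r$ by \eqref{eq:support}. From \eqref{eq:field},
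\[
a\dot\varphi=\frac{a\,\bJ\bw\cdot\bu}{\|\bw\|^2}\ge\frac{kbr}{D^2}-\frac{k|h|}{r}.
\]
Integrate, using $|h|\le\frac\epsilon2e^{-kt}$.
\end{proof}

\section{DEPENDENCE ON THE INITIAL CONDITION}
\label{sec:flow}

In \cite{source} the flow is called continuously differentiable as a consequence of the Lipschitz continuity of $\bu$. That argument gives differentiability in time, which is what Theorem~\ref{thm:main} asserts. One might read the phrase as also including differentiability in $\bx^0$, which Lipschitz continuity alone does not give. We show that this stronger property holds too, although $\bu$ need not be differentiable. The proof uses the standard normal coordinates about a curve (see \cite{veerman} for the smooth case).

\begin{proposition}\label{prop:flow}
Under Assumptions~\ref{as:sep} and~\ref{as:gain}, the map $(t,\bx^0)\mapsto\bx^t$ is continuously differentiable on a neighborhood of $[0,\infty)\times\mathcal C$.
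\end{proposition}

\begin{proof}
Fix $\bp\in\mathcal C$, and put $q_0:=h(\bp)$ and $\rho_*:=r+\epsilon/2$, so that $|q_0|<\rho_*$. We construct a $C^1$ chart near $\bp$ in which the flow is explicit.

\emph{Normal coordinates.} By \eqref{eq:support}, the projection and $\bn$ are constant on each ray $\Pi(\bx)+\lambda\bn(\bx)$, $\lambda>0$, and $\rho=\lambda$ there. For small $|s|$, let $\gamma$ solve
\[
\gamma'=a\bJ\bn(\gamma),\qquad\gamma(0)=\bp-q_0\bn(\bp).
\]
Lemma~\ref{lem:distance} gives $\rho(\gamma(s))=\rho_*$. Put $\bN:=\bn\circ\gamma$ and $\bT:=\gamma'=a\bJ\bN$. By \eqref{eq:lip}, the unit vector $\bN$ is Lipschitz, and $\bN'=\kappa\bT$ almost everywhere with $|\kappa|\le1/\rho_*$. For $(s,q)$ near $(0,q_0)$, define
\[
\bX(s,q):=\gamma(s)+q\bN(s).
\]
Then $\bX(0,q_0)=\bp$, $h(\bX)=q$ and $\bn(\bX)=\bN(s)$.

For an increment $(\Delta s,\Delta q)$, write $\delta:=|\Delta s|+|\Delta q|$ and $K:=\int_s^{s+\Delta s}\kappa$. Since $\bT$ and $\bN$ are Lipschitz,
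\begin{equation}\label{eq:dX}
\Delta\bX=(\Delta s+qK)\,\bT+\Delta q\,\bN+O(\delta^2)
\end{equation}
uniformly near $(0,q_0)$. As $|qK|\le(|q|/\rho_*)|\Delta s|$, the map $\bX$ is bi-Lipschitz on a small neighborhood of $(0,q_0)$. Its image is a neighborhood of $\bp$, by Brouwer's theorem that a continuous injection of an open planar set into the plane is open.

\emph{A phase function.} Let $G(s)$ be the Lipschitz solution of $bG'=G-\kappa$ with $G(0)=0$, so that $b\,\Delta G=G\,\Delta s-K+O(\delta^2)$. Near $(0,q_0)$, define
\[
\tau:=s-b\log\bigl(1+qG(s)\bigr).
\]
Expanding, and comparing with \eqref{eq:dX},
\begin{align*}
\Delta\tau&=\frac{\Delta s+qK-bG\,\Delta q}{1+qG}+O(\delta^2)\\
&=\frac{\bT-bG\,\bN}{1+qG}\cdot\Delta\bX+O(\|\Delta\bX\|^2).
\end{align*}
As a function of $\bx$, therefore, $\tau$ has the continuous gradient $(\bT-bG\bN)/(1+qG)$. This is linearly independent of $\nabla h=\bN$, so $(\tau,h)$ is a $C^1$ chart near $\bp$. Since $\bu=k(b\bT-q\bN)$, we get $\nabla\tau\cdot\bu=kb$. In this chart the flow is
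\[
(\tau,h)\longmapsto(\tau+kbt,\ e^{-kt}h).
\]

\emph{All times.} The flow is thus $C^1$ near $(0,\bp)$ for every $\bp\in\mathcal C$. By compactness, it is $C^1$ on $(-t_0,t_0)\times V$ for some $t_0>0$ and some open $V\supset\mathcal C$. The set $\mathcal C$ is positively invariant, and the time $t$ map is the $j$-fold composition of the time $t/j$ map. Taking $j>t/t_0$ finishes the proof.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}
\label{sec:conclusion}

For a fully actuated robot near one of several separated convex obstacles, the guarantees of the wall following law follow from the inequality \eqref{eq:key} and the equation $\dot h=-kh$. For a differential drive robot the velocity is confined to the heading, and this equation no longer holds. It would be useful to find a comparably short argument in that case.

\end{document}
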